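# Tight conditional bounds for simulating boosting over non-deterministic ZDDs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujita, Hatano and Takimoto showed that $T$ rounds of AdaBoost or AdaBoost\* on a sample compressed into a non-deterministic ZDD $G$ can be simulated in time $O(|G|T)$. We determine how far this can be improved. Assume that satisfiability of branching programs of subexponential size admits no exponential speed-up over exhaustive search. Then exact simulation of either algorithm requires time $(|G|T)^{1-o(1)}$, even with only $|G|^{o(1)}$ base hypotheses. If inverse polynomial errors are allowed, the two algorithms separate on such inputs. AdaBoost remains as hard as before. AdaBoost\*, run for its prescribed number of rounds, can be simulated in time $(|G|\sqrt T+T)^{1+o(1)}$, and the term $|G|\sqrt T$ is optimal under the same assumption. Finally, under the moderate-dimension Orthogonal Vectors conjecture, the cost $|G|$ per round cannot be replaced by any polynomial in the number of edges of $G$. This conditionally answers a question of Fujita et al. in the negative.

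*Keywords:* boosting, ZDD, data compression, fine-grained complexity, lower bounds

## 1. Introduction

A compressed training sample saves time only if the learning algorithm can work on it directly. Fujita, Hatano and Takimoto [1] achieved this for AdaBoost [2] and AdaBoost\* [3]. They store the sample in a non-deterministic ZDD (NZDD) $G$ and reproduce each round by one traversal of $G$. The cost of a round is linear in the total number $|G|$ of edge labels.

Two improvements suggest themselves. First, a round changes only one coefficient, so one traversal might serve many rounds, particularly when the number $n$ of base hypotheses is small. Second, the weight update in [1] costs only $O(|E|)$, where $E$ is the edge set, and $|E|$ can be much smaller than $|G|$. Speeding up the remaining step, the search for the best hypothesis, is left open in [1, Section 5].

In this paper, we study both possibilities. The table gives the time for $T$ rounds, up to factors $|G|^{o(1)}$, where $T$ is polynomially related to $|G|$. AdaBoost\* is run for the number of rounds prescribed by its convergence theorem. The terms are defined in Section 2.

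| Inputs | Precision | AdaBoost | AdaBoost\* | Lower bound assumes |
|---|---|---|---|---|
| few hypotheses | high | $\lvert G\rvert T$ | $\lvert G\rvert T$ | BP |
| few hypotheses, $T\le\lvert G\rvert^2$ | polynomial | $\lvert G\rvert T$ | $\lvert G\rvert\sqrt T$ | BP |
| few edges, $T\le\lvert G\rvert$ | polynomial | $\lvert G\rvert T$ | $\lvert G\rvert T$ | OV |

The upper bounds $|G|T$ are those of [1]. The lower bounds and the upper bound $|G|\sqrt T$ are proved here. The lower bounds hold for linearly separable samples, even if the simulator only reports which hypotheses occur in the final classifier.

Assumption BP concerns satisfiability of branching programs. It follows Abboud et al. [5], who show that a deterministic algorithm violating it would imply that $\mathrm{E}^{\mathrm{NP}}$ has no Boolean formulas of size $2^{o(v)}$ on $v$ inputs. Assumption OV is the moderate-dimension Orthogonal Vectors conjecture [6]. We do not use the Strong Exponential Time Hypothesis, whose refutation has been announced [7]; see [8] for other recent refutations. We know of no refutation of BP or OV. Our reductions themselves are unconditional.

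Kurokawa et al. [4] extended the approach of [1] to linear programs and to a modified soft margin problem. Conditional lower bounds are known for products of grammar-compressed vectors and matrices [9], and for kernel methods and gradient evaluation [10]. Those bounds do not cover a sequence of rounds whose weights the learner chooses itself. Lower bounds for parallel boosting [11, 12] count calls to a black-box weak learner, whereas our simulator sees the entire sample and hypothesis class.

Our main tool is a sample on which boosting executes a given circuit for a long time, with small overhead and with tolerance to errors. The idea of embedding circuits in an iterative algorithm is known from work on the simplex method [13] and online gradient descent [14]. Periodic orbits of AdaBoost were studied in [15]. The splitting of variables in our reduction is due to Williams [16], and was applied to branching programs in [5]. Our faster algorithm, like the parallel algorithms in [11, 12], exploits the slow movement of the distribution.

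## 2. Problem statement and assumptions

### 2.1. Samples and NZDDs

The sample consists of $m$ labeled instances $(x_i,y_i)$ with $y_i\in\{-1,1\}$. The base hypotheses $h_1,\dots,h_n$ take values in $\{0,1\}$. We say that $h_j$ *covers* $x$ if $h_j(x)=1$, and write $H(x)$ for the set of hypotheses covering $x$.

An NZDD is a directed acyclic multigraph with one root and one leaf, whose edges $e\in E$ carry sets $\Phi(e)$ of hypotheses. The sets along a root-to-leaf path are disjoint, and different paths have different unions. As in [1], the sample is represented by two NZDDs joined in parallel, one for each label, whose paths give the sets $H(x_i)$. The size is $|G|=\sum_e|\Phi(e)|$.

### 2.2. Runs of AdaBoost and AdaBoost\*

For $\alpha\in\mathbb R^n$, instance $i$ has weight $\exp(-y_i\sum_j\alpha_jh_j(x_i))$. Let $d_\alpha$ be the normalized weights. The *score* of $h_j$ is
$$\gamma_j(\alpha)=\sum_i d_\alpha(i)\,y_ih_j(x_i).$$
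This is usually called the edge of $h_j$, a word we reserve for graphs.

A *$\xi$-run* starts at $\alpha^0=0$. Round $t$ chooses an index $j_t$, a sign $\sigma_t$, an estimate $g_t\in(-1,1)$ and a step $a_t$ such that
$$|g_t-\sigma_t\gamma_{j_t}(\alpha^{t-1})|\le\xi,\qquad \Big|g_t-\max_j|\gamma_j(\alpha^{t-1})|\Big|\le\xi,\qquad |a_t-\operatorname{artanh}g_t+c_t|\le\xi .$$
It then adds $\sigma_ta_t$ to coordinate $j_t$. For AdaBoost, $c_t=0$. For AdaBoost\* with parameter $\nu$,
$$c_t=\operatorname{artanh}\Big(\min_{r\le t}g_r-\nu\Big).$$
We take $\nu\le1/100$, and AdaBoost\* always runs for $T_\nu=\lceil 2\nu^{-2}\ln m\rceil$ rounds, as prescribed in [3].

For $\xi=0$ these are the standard algorithms. (The pseudocode in [1] omits the sign and uses the accumulated coefficient in the weight update; we follow [3].) An exact run is a $\xi$-run for every $\xi$. The method of [1], with floating-point weights recomputed from $\alpha$ in each round, produces a $\xi$-run in time $(|G|+|E|)\,T$ times a polynomial in $\log(|G||E|T/\xi)$.

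For the lower bounds, *simulation* means outputting the support of $\alpha^T$ for some $\xi$-run, on a word RAM.

### 2.3. Assumptions and the form of the bounds

A branching program is a layered graph with one root and one leaf. Each layer of edges reads one variable, and each edge carries a letter $0$ or $1$. An assignment satisfies the program if it agrees with all letters on some root-to-leaf path. The size is the number of edges.

**Assumption BP.** There are no $\varepsilon,\theta>0$ such that satisfiability of programs with $v$ variables and size at most $2^{\theta v}$ is decidable in time $O(2^{(1-\varepsilon)v})$.

**Assumption OV.** There are no $\varepsilon,\theta>0$ such that, given two lists of $N$ vectors in $\{0,1\}^d$ with $d\le N^\theta$, one can decide in time $O(N^{2-\varepsilon})$ whether they contain an orthogonal pair, one vector from each list.

Fix $\tau>0$. Simulation *requires time $t$ at exponent $\tau$* if, for no $\varepsilon,\theta>0$, an algorithm takes time $O(t^{1-\varepsilon})$ on all inputs with
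$$|G|^{\tau-\theta}\le T\le|G|^{\tau+\theta},\qquad |E|\le|G|^{1+\theta}.$$
The following phrases restrict the inputs further.

- *Few hypotheses:* $n\le|G|^\theta$.
- *Few edges:* $|E|\le|G|^\theta$.
- *High precision:* $\log(1/\xi)\le|G|^\theta$.
- *Polynomial precision:* $\xi\ge|G|^{-C}$, for a sufficiently large constant $C$ depending only on $\tau$.

For randomized simulators, read both assumptions as applying to randomized algorithms.

## 3. A sample on which boosting executes a program

All our reductions pass through one intermediate problem. Let $D$ be a layered graph with one root, one leaf and $L$ layers of edges, each edge lying on a root-to-leaf path. A *mask* is a set of edges that meets every such path at most once. It *covers* the paths it meets. A *search instance* consists of $D$ and the following data.

1. Masks $M_0,\dots,M_{R-1}$, with $R$ even and $M_0=\emptyset$. The mask $M_{2r+1}$ covers exactly the paths that $M_{2r}$ does not cover.
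2. Masks $F_1,\dots,F_N$, called *tests*, which together cover every path.
3. A Boolean circuit $\Gamma$ mapping each $(q,k)\in[Q]\times[K]$ to an index in $\{0,\dots,R-1\}$.

*Query* $q$ is the list of masks $M_{\Gamma(q,1)},\dots,M_{\Gamma(q,K)}$. Let $z_q(P)$ be the number of entries of this list that cover the path $P$. For $\delta>0$, define
$$V(\delta)=\max_{q,j}\sum_{P\text{ covered by }F_j}e^{\delta z_q(P)} .$$

The construction has an integer parameter $B\ge100$. Put $\delta_0=1/B$ for AdaBoost and $\delta_0=\nu$ for AdaBoost\*. Section 3.1 defines an efficiently approximable number $\delta\in[\delta_0,2\delta_0]$ that depends only on $B$ and $\nu$.

**Lemma 1.** *There is an absolute constant $c\ge100$ for which the following holds for both algorithms. Let $B\ge c(|\Gamma|+\log_2(QKR))^c$, $\bar T\ge2QKB$ and $0<\kappa\le1/2$. Let $\Theta\ge1$ be at least the number of paths covered by any one test. Put*
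$$Z=B+L+\log\big(|E(D)|\,RN\bar T\Theta/(\kappa\delta_0)\big).$$
*There are an NZDD $G$ with $N$ distinguished hypotheses and a number $\xi>0$ such that*
$$n\le2R+N+Z^{O(1)},\qquad |E|\le|E(D)|+Z^{O(1)},\qquad \max\{N,|E(D)|\}\le|G|\le n|E|,$$
$$\log m=O(Z),\qquad 1/\xi\le\big(\bar TN/(\kappa\delta_0)\big)^{O(1)},$$
*and every $\xi$-run with $2QKB\le T\le\bar T$ satisfies:*

*(i) if $V(\delta)\le(1-\kappa)\Theta$, all distinguished hypotheses have coefficient zero in $\alpha^T$;*

*(ii) if $V(\delta)\ge(1+\kappa)\Theta$, one of them has a positive coefficient.*

*The sample contains both labels and has margin at least $1/(6B)$. Given $\Theta$ and $\kappa$ to $O(Z)$ bits, it is constructed in time $n|E|Z^{O(1)}$.*

The idea is to use instances on three scales of weight. The heaviest form a clock that makes the algorithm visit $B$ stages cyclically, with steps close to $\delta$. Lighter instances store bits and determine the choice within a stage. The lightest are the paths of $D$.

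### 3.1. The clock

For $u=(u_0,\dots,u_{B-1})\in\mathbb R^B$, define
$$\pi(u)=\frac{e^{u_0}}{\sum_ke^{u_k}},\qquad \varphi(u)=\operatorname{artanh}\pi(u),\qquad \operatorname{osc}(u)=\max_ku_k-\min_ku_k .$$
Let $\bar u(x)=(0,-x/B,\dots,-(B-1)x/B)$.

Let $w=u-u'$. Differentiation and the mean value theorem give
$$\varphi(u)-\varphi(u')=\omega\,(w_0-\bar w),\qquad 0<\omega\le\tfrac12, \tag{1}$$
where $\bar w$ is a convex combination of $w_1,\dots,w_{B-1}$, and $\omega=\pi/(1+\pi)$ at an intermediate point. The same formula holds for $\pi$ in place of $\varphi$, with factor $\pi(1-\pi)$. If $\operatorname{osc}(u),\operatorname{osc}(u')\le1$, then $\pi\le e/B\le0.03$ on the segment between them, so
$$|\pi(u)-\pi(u')|\le0.03\operatorname{osc}(u-u'). \tag{2}$$
We also use that $\operatorname{artanh}$ has derivative in $[1,4/3]$ on $[-\frac12,\frac12]$.

Define $\delta$ as the fixed point in $[\delta_0,2\delta_0]$ of the map
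$$x\mapsto\begin{cases}\varphi(\bar u(x))&\text{for AdaBoost},\\ \varphi(\bar u(x))-\operatorname{artanh}\big(\pi(\bar u(x))-\nu\big)&\text{for AdaBoost}^*.\end{cases}$$
On this interval $\pi(\bar u(x))\in[1/B,1.03/B]$. Hence the map sends the interval into itself, and by (2) it is a contraction with factor below $1/2$. Thus $\delta$ exists and can be approximated by iteration.

**Lemma 2.** *Let $80T\eta\le1$ and $\operatorname{osc}(u^1-\bar u(\delta))\le\eta$. Suppose that, for $t\le T$,*
$$|g_t-\pi(u^t)|\le\eta,\qquad |a_t-\operatorname{artanh}g_t+c_t|\le\eta,\qquad u^{t+1}=(u^t_1,\dots,u^t_{B-1},u^t_0-a_t),$$
*with $c_t$ as in Section 2.2. Then $|a_t-\delta|\le40t\eta$ for all $t\le T$.*

*Proof.* For real $y$, put $\Psi_y(u)=(u_1,\dots,u_{B-1},u_0-\varphi(u)+y)$. By (1), each entry of $\Psi_y(u)-\Psi_y(u')$ is a convex combination of entries of $u-u'$. So $\Psi_y$ does not increase distances measured by $\operatorname{osc}$.

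Also by (1), the map $x\mapsto\varphi(\bar u(x))-y$ is a $\frac12$-contraction of $\mathbb R$. Its fixed point $x(y)$ satisfies $|x(y)-x(y')|\le2|y-y'|$. Moreover, $\Psi_y$ changes $\bar u(x(y))$ only by a constant vector. Put $c_0=0$ for AdaBoost and $c_0=\operatorname{artanh}(\pi(\bar u(\delta))-\nu)$ for AdaBoost\*. Then $x(c_0)=\delta$.

We prove by induction that $e_t:=\operatorname{osc}(u^t-\bar u(\delta))\le40t\eta$. Suppose this holds up to $t$, and put $\bar e=40t\eta\le1/2$. By (2), we have $|g_r-\pi(\bar u(\delta))|\le\eta+0.03\bar e$ for $r\le t$. Therefore
$$\Delta:=\max_{r\le t}|c_r-c_0|\le2\eta+0.06\bar e,\qquad |a_r-\varphi(u^r)+c_r|\le3\eta .$$
Put $f_r=\operatorname{osc}(u^{r+1}-\bar u(x(c_r)))$. The properties of $\Psi_{c_r}$ give
$$f_0\le\eta,\qquad f_r\le f_{r-1}+2|c_r-c_{r-1}|+3\eta .$$
Since $c_1\ge c_2\ge\cdots$, we have $\sum_{r\le t}|c_r-c_{r-1}|\le3\Delta$. Consequently
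$$e_{t+1}\le f_t+2\Delta\le\eta+3t\eta+8\Delta\le17\eta+3t\eta+0.48\bar e\le40(t+1)\eta .$$
This completes the induction. Finally, (1) gives $|a_t-\delta|\le\bar e/2+\Delta+3\eta\le40t\eta$. $\square$

### 3.2. The construction

**The schedule.** A *sweep* consists of $B$ consecutive rounds. Every path of $D$ has a *level*, initially zero. In each sweep two masks are chosen, and the level of a path changes by one minus the number of these masks that cover it. Choosing $M_0$ and the complement of $M_r$ raises the paths covered by $M_r$ by one. Choosing $M_1$ and $M_r$ lowers them by one.

For each query in turn, we raise by its $K$ masks and then lower by the same masks. After $2QK$ sweeps we keep choosing $M_0$ and $M_1$, which changes nothing. Thus the level vector always lies between $0$ and some $z_q$. Each $z_q$ is attained at the start of one of the first $2QK$ sweeps.

A circuit of size polynomial in $|\Gamma|+\log(QKR)$ maps the value of a counter to its next value and the two mask indices. Using copy gates, we arrange that each gate has at most two input wires and two output wires, and that each wire has one writer and one reader. The *state wires* hold the counter. They are read by initial copy gates and written by final copy gates.

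The stages of a sweep are, in order:

1. the *test stage*, numbered $0$;
2. one stage per gate, in topological order;
3. two *mask stages*, each reading the wires of one mask index;
4. at least one *idle stage*, bringing the total to $B$.

There are at most $2B$ wires.

**The instances.** Set
$$\beta=\frac{\kappa\delta_0}{100B},\quad \eta=\frac{\beta}{100\bar T^2},\quad U_0=\frac{10}{\eta},\quad Y=3N\Theta U_0,\quad U=\frac{20Y}{\delta_0},\quad W=\frac{100U}{\eta}.$$
Choose $\xi$ between one half of $\kappa\Theta U_0/(10BW)$ and this value. In particular, $\xi\le\eta/2$.

The instances come in groups with the following *nominal sizes*.

- Stage $k$ has a *clock group* of size $We^{-k\delta/B}$.
- Wire $w$ has groups $(w,0)$ and $(w,1)$, each of size $U$. The exception is a state wire with initial value $b$, for which $(w,1-b)$ has size $Ue^{-\delta}$.
- There is a *reference group* of size $\Theta U_0$.
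- Each path of $D$ has a group of size $U_0$.

The actual sizes are integers within $1$ of these numbers, and hence within a factor $e^{\pm\eta/2}$. The clock groups of idle stages have label $-1$. All other instances have label $+1$. Instances outside the clock groups are called *light*.

**The hypotheses.** Every hypothesis of a stage covers the clock group of that stage. In addition:

- The test stage has a *default* hypothesis covering the reference group. For each $j$, it also has a distinguished hypothesis covering the groups of the paths covered by $F_j$.
- A gate has one hypothesis for each assignment to its inputs. It covers $(w,b)$ for each input wire $w$ assigned $b$. It covers $(w',1-b')$ for each output wire $w'$ to which the gate then writes $b'$.
- A mask stage has one hypothesis for each index $r$. It covers $(w,b)$ for each input wire $w$, where $b$ is the corresponding bit of $r$. It also covers the groups of the paths covered by $M_r$.
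- An idle stage has one hypothesis, covering nothing else.

**The NZDD.** A clock, wire or reference group of size $M$ is represented by one edge carrying the hypotheses that cover it, followed by a diagram for the binary representations of $0,\dots,M-1$. This diagram uses $O(\log M)$ edges and $O(\log M)$ private *padding* hypotheses. Each of those covers at most half of the group.

The groups of paths are represented together by one initial edge, then $D$, then one such diagram. A hypothesis associated with a mask is written on the edges of that mask. We number the edges in each layer of $D$ starting from $1$ and write these numbers in binary, using separate padding hypotheses for each layer. Finally, each light branch gets a private padding hypothesis on its initial edge.

No hypothesis occurs twice on a path, and all instances are distinct. Joining the branches of each label in parallel gives $G$. The size bounds in Lemma 1 follow by counting, using $m\le2BW$.

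Every hypothesis covers instances of only one label. Thus $|\gamma_j|$ is the fraction of the total weight covered by $h_j$. At most $5B+2\le6B$ hypotheses cover the whole sample: one per stage and one per light branch. This proves the margin bound, and shows that the largest absolute score is always at least $1/(6B)$.

Since $\xi\le\delta_0/(10^4B)$, every $\xi$-run takes positive steps, with $\sigma_t$ equal to the label covered by $h_{j_t}$. A round therefore multiplies the covered weights by $e^{-a_t}$, and a distinguished hypothesis, once chosen, keeps a positive coefficient.

### 3.3. Correctness

The *scheduled* hypothesis of a stage is the default one, the one for the correct input values, or the only one, as appropriate. During sweep $i=0,1,\dots$, we multiply all weights by $e^{i\delta}$, which does not affect scores. The *nominal weight* of a group is the weight it would have with nominal sizes, scheduled choices and all steps equal to $\delta$.

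Each clock, wire and reference group is covered exactly once in a scheduled sweep. Indeed, the writer of bit $b$ covers $(w,1-b)$, and its reader covers $(w,b)$. Following the weights through a sweep gives four facts about nominal weights.

- At stage $k$, the clock groups, listed cyclically from $k$, have weights $We^{-k\delta/B}(1,e^{-\delta/B},\dots,e^{-(B-1)\delta/B})$.
- When a wire holding $b$ is about to be read, $(w,b)$ has weight $U$ and $(w,1-b)$ has weight $Ue^{-\delta}$. When it is about to be written, its two groups have equal weights. No wire group ever exceeds $U$.
- At the start of a sweep, the reference group has weight $\Theta U_0$.
- At the start of a sweep, a path of level $z$ has weight $U_0e^{\delta z}$.

*Proof of Lemma 1.* Let $i^*$ be the first sweep at whose start the paths of some test have nominal weight at least $(1+\kappa)\Theta U_0$. Put $i^*=\infty$ if there is none. Up to the start of sweep $i^*$, the paths of each test have nominal weight at most $2\Theta U_0$. This is because they start with at most $\Theta U_0$ and grow by at most $e^\delta\le1.03$ per sweep. Hence the path groups and the reference group have total nominal weight at most $Y$. All light groups together have nominal weight at most $5BU$.

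We show by induction that, up to and including the test stage of sweep $i^*$, every round follows the schedule until a test stage chooses a distinguished hypothesis. We also show that, until then, all actual weights are within a factor $1\pm\beta$ of their nominal values.

Suppose that the earlier rounds followed the schedule and that the weight bound held before each of them. In each of those rounds, the light instances carried at most an $\eta/8$ fraction of the weight. Let $u^r$ list the logarithms of the actual clock weights before round $r$, cyclically from the current stage. Then $|g_r-\pi(u^r)|\le\eta/8+\xi\le\eta$.

Lemma 2 applies, since $\pi$ and $\operatorname{osc}$ ignore common shifts. Each earlier step therefore differs from $\delta$ by at most $40\bar T\eta$. The current weights differ from the nominal ones by a factor at most $\exp(\eta/2+40\bar T^2\eta)$ in either direction. This gives the factor $1\pm\beta$.

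The total weight is at most $2BW$, and the chosen absolute score is within $2\xi$ of the largest. So a hypothesis cannot be chosen if another one covers more weight by over
$$0.4\,\kappa\Theta U_0\ \ge\ 4BW\xi . \tag{3}$$
We compare the scheduled hypothesis with its rivals.

*Other stages and padding hypotheses.* The current clock group nominally exceeds every other clock group, and half of itself, by at least $W\delta_0/(2B)$. Weight errors and light instances reduce this lead by at most $2\beta W+6BU\le W\delta_0/(4B)$. What remains exceeds (3).

*Wrong inputs at the current stage.* The clock contributions are exactly equal, and the output wires contribute equal nominal weights. A wrong input bit loses at least $U(1-e^{-\delta})\ge U\delta_0/2=10Y$. Errors in wire weights amount to at most $8\beta BU\le1.6Y$, and paths contribute at most $2Y$. The remaining lead exceeds (3).

This proves the induction claim. It remains to examine the test stage. There the clock contributions are again exactly equal, and the error in comparing a test with the reference group is at most $3\beta\Theta U_0$.

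In case (i), the default hypothesis leads every distinguished one by at least $(\kappa-3\beta)\Theta U_0$ in every sweep. This exceeds (3), so no distinguished hypothesis is ever chosen.

In case (ii), we have $i^*<2QK$. If no distinguished hypothesis has been chosen earlier, one of them leads the default hypothesis by at least $(\kappa-3\beta)\Theta U_0$ at the start of sweep $i^*$. So a distinguished hypothesis is chosen in that round. $\square$

## 4. Lower bounds

### 4.1. Few hypotheses

**Theorem 1.** *Assume BP. At every exponent $\tau>0$, on inputs with few hypotheses:*

*(a) simulating AdaBoost\* at high precision requires time $|G|T$;*

*(b) simulating AdaBoost at polynomial precision requires time $|G|T$;*

*(c) simulating AdaBoost\* at polynomial precision requires time $|G|\sqrt T$.*

Taking $\tau$ large gives the following consequence.

**Corollary 1.** *Assume BP. For neither algorithm can $T$ rounds be simulated exactly in time $(|G|^{O(1)}+T|G|^{1-\varepsilon})\,n^{O(1)}$ with $\varepsilon>0$, even on inputs with $|E|\le|G|\,n^{O(1)}$.*

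Thus polynomial preprocessing does not make the rounds polynomially cheaper.

*Proof of Theorem 1.* Take a branching program with $v$ variables and size $s\le2^{\theta'v}$, where $\theta'>0$ is a small constant. We write $X\approx X'$ if the two quantities agree up to a factor $(vs)^{O(1)}$, whose exponent does not depend on $\theta'$.

Split the variables into $v_1$ outer and $v_2$ inner variables. Take $v_2=\tau v_1+O(1)$ in (a) and (b), and $v_2=\tau v_1/2+O(1)$ in (c). By prepending a layer, we may assume that the first of the $L$ layers reads an outer variable.

For every assignment to the outer variables, take a copy of the program. In layers reading outer variables, delete the inconsistent edges and give the remaining edges letter $1$. Add to each copy a separate path spelling $0^L$. Identify all roots, identify all leaves, and delete edges on no root-to-leaf path. Call the result $\mathcal A$. It has $\approx2^{v_1}$ edges. Its number $p$ of paths is computable by dynamic programming, and $\log p\le(vs)^{O(1)}$.

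For an inner assignment $q$, let $w(q)\in\{0,1\}^L$ list the values read in the layers, with $1$ in the outer layers. Since $w(q)\ne0^L$, the program is satisfiable if and only if some path of $\mathcal A$ spells some $w(q)$. We use $Q=2^{v_2}$ queries and one test, which covers all paths. In each case below, $\Gamma$ has size $(vs)^{O(1)}$ and $\log K\le(vs)^{O(1)}$, so a fixed polynomial $B=(vs)^{O(1)}$ is large enough for Lemma 1.

*Parts (b) and (c).* Take $D=\mathcal A$. For each layer and letter, the edges of that layer with that letter form a mask. Put
$$K'=\lceil\ln(4p)/\delta_0\rceil,\qquad \Lambda=e^{\delta K'}\ge4p .$$
Query $q$ lists the mask for letter $w_\ell(q)$ in layer $\ell$ exactly $K'$ times, for every $\ell$. Thus $K=LK'$.

A path spelling $w(q)$ contributes $\Lambda^L$, and any other path contributes at most $\Lambda^{L-1}$. So $V(\delta)\ge\Lambda^L$ if the program is satisfiable, and $V(\delta)\le\Lambda^L/4$ otherwise. Apply Lemma 1 with $\Theta=\Lambda^L/2$ and $\kappa=1/2$.

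For AdaBoost, take $T=\bar T=2QKB\approx Q$.

For AdaBoost\*, take $1/\nu=\lceil4QBL\ln(4p)\rceil$ and $\bar T=\nu^{-3}$. Then $2QKB\le\nu^{-2}\le T_\nu$. Also $\log m=O(Z)\le(vs)^{O(1)}$, so $T_\nu\le\bar T$ for small $\theta'$ and large $v$. Here $T_\nu\approx Q^2$.

In both cases $1/\xi\le T^{O(1)}$.

*Part (a).* Now each query may use only a few steps of size about $\nu$. We detect a matching path through a parity construction.

The vertices of $D$ are pairs consisting of a vertex of $\mathcal A$ and a parity. For each edge of $\mathcal A$ with letter $b$ and each starting parity, make four edges. Two have *types* $b$ and $\top$ and preserve the parity. The other two have types $1-b$ and $\bot$ and flip it. The root and leaf have even parity, and useless edges are deleted.

For each layer and each $b$, the edges of types $b,\top$ form a mask, whose complement consists of the edges of types $1-b,\bot$. Query $q$ lists, once for each layer $\ell$, the mask with types $w_\ell(q),\top$. Thus $K=L$.

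Put $\lambda=e^\delta$. Consider an edge of $\mathcal A$ with letter $b$ in layer $\ell$. Its two parity-preserving lifts contribute $\lambda^{[b=w_\ell(q)]}+\lambda$. Its two flipping lifts contribute $\lambda^{[b\ne w_\ell(q)]}+1$. The sum of these quantities is $2\lambda+2$, and their difference is $(2\lambda-2)[b=w_\ell(q)]$. Summing over lifts with an even number of flips gives
$$\sum_Pe^{\delta z_q(P)}=I+J\cdot\#\{\text{paths of }\mathcal A\text{ spelling }w(q)\},$$
where
$$I=\tfrac12p(2\lambda+2)^L,\qquad J=\tfrac12(2\lambda-2)^L .$$

Apply Lemma 1 with $\Theta=I+J/2$ and $\kappa=J/(2\Theta)$. The graph $D$ has $p4^L/2\le\Theta$ paths, as required. Take $1/\nu=\lceil\sqrt{2QKB}\,\rceil$ and $\bar T=\nu^{-3}$. Since $\log(\Theta/\kappa)=O(\log p+L\log(1/\nu))$, we have $Z\le(vs)^{O(1)}$ and $\log(1/\xi)\le(vs)^{O(1)}$. As before, $2QKB\le T_\nu\le\bar T$, and now $T_\nu\approx Q$.

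*Running time.* In all three cases, $n\le(vs)^{O(1)}$, and $|G|$, $|E|$ and the construction time are $\approx2^{v_1}$. For any given $\theta$, the inputs meet the restrictions of Section 2.3 once $\theta'$ is small and $v$ is large. The claimed time, $|G|T$ in (a) and (b) or $|G|\sqrt T$ in (c), is $\approx2^{v_1}Q=2^v$. A simulator that saves a fixed power therefore decides satisfiability in time $2^{(1-\Omega(1))v}(vs)^{O(1)}$. For small $\theta'$, this contradicts BP. $\square$

### 4.2. Few edges

**Theorem 2.** *Assume OV. At every exponent $0<\tau\le1$, simulating either AdaBoost or AdaBoost\* at polynomial precision requires time $|G|T$, even on inputs with few edges.*

In particular, no simulator takes time $|G|^{1+o(1)}+T|E|^{O(1)}|G|^{1-\varepsilon}$ with $\varepsilon>0$.

*Proof.* Take two lists of $N$ vectors in $\{0,1\}^d$, where $d\le N^{\theta'}$ for a small $\theta'$. Split the first list into $O(N^{1-\tau})$ blocks of $Q=\lceil N^\tau\rceil$ vectors, repeating vectors if necessary. We build one search instance per block.

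The graph $D$ has $2d$ parallel edges $e_1,e_1',\dots,e_d,e_d'$. A vector $b$ of the second list gives the test
$$\{e_i:b_i=1\}\cup\{e_i':b_i=0\}.$$
A vector $a$ of the block gives a query with the single mask
$$\{e_i:a_i=0\}\cup\{e_1',\dots,e_d'\}.$$
We delete edges that lie in no test, and add the complementary masks.

With $\lambda=e^\delta$, the test for $b$ has value $\lambda d-(\lambda-1)\langle a,b\rangle$ on query $a$. Apply Lemma 1 with
$$\Theta=\lambda d-\frac{\lambda-1}2\ge d,\qquad \kappa=\frac{\lambda-1}{2\Theta}\ge\frac{\delta_0}{4d},$$
and $B=(\log N)^{O(1)}$. Its two cases correspond to the absence and presence of an orthogonal pair.

For AdaBoost, take $T=\bar T=2QB$. For AdaBoost\*, take $1/\nu=\lceil\sqrt{2QB}\,\rceil$ and $\bar T=\nu^{-3}$. Since $\log m=(\log N)^{O(1)}$, we have $2QB\le T_\nu\le\bar T$ for large $N$.

Up to factors $(d\log N)^{O(1)}$, we now have $|E|=1$, $|G|=N$ and $T=Q$. Also $1/\xi=N^{O(1)}$. A simulator taking time $O((|G|T)^{1-\varepsilon})$ handles all blocks in time
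$$\big(N^{2-\tau}+N^{2-\varepsilon(1+\tau)}\big)(d\log N)^{O(1)} .$$
For small $\theta'$, this contradicts OV. $\square$

The instances of Theorem 2 have $n$ close to $|G|$, so the theorem does not exclude a cost of $O(|E|+n)$ per round. That cost would have another strong consequence.

**Proposition 1.** *If AdaBoost can be simulated in time $(|G|+T(|E|+n))^{1+o(1)}$ whenever $1/\xi$ is polynomial in $|G|T$, then triangles in $N$-vertex graphs can be detected in time $N^{2+o(1)}$.*

*Proof.* Delete isolated vertices. Let $D$ have parallel edges $e_k,e_k'$ for every vertex $k$. Vertex $j$ gives the test consisting of $e_k$ and $e_k'$ for all neighbors $k$ of $j$.

Take $B=(\log N)^{O(1)}$, $K'=\lceil B\ln(8N)\rceil$ and $\Lambda=e^{\delta K'}$. Then $8N\le\Lambda\le N^{O(1)}$. The query for vertex $q$ lists the mask $\{e_k:k\text{ adjacent to }q\}$ exactly $K'$ times, and the mask $\{e_q'\}$ exactly $2K'$ times.

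If $q$ and $j$ are nonadjacent or equal, the value of the test is at most $N\Lambda+N\le\Lambda^2$. If they are adjacent without a common neighbor, it is at most $\Lambda^2+2N\le\Lambda^2+\Lambda/4$. Otherwise it is at least $\Lambda^2+\Lambda$.

Apply Lemma 1 with $\Theta=\Lambda^2+\Lambda/2$, $\kappa=\Lambda/(4\Theta)$ and $T=\bar T=2QKB$. Then $n,|E|,T\le N^{1+o(1)}$, $|G|\le N^{2+o(1)}$ and $1/\xi\le N^{O(1)}$. $\square$

## 5. Simulating AdaBoost\* with fewer traversals

In this section, we match Theorem 1(c). No complexity assumption is needed.

**Theorem 3.** *Suppose that the sample contains both labels and that $0<\xi\le\nu\le1/100$. For every integer $k\ge1$, a complete $\xi$-run of AdaBoost\* with $T=T_\nu$ can be computed with*
$$O\Big(k(n+1)^k\big((|G|+|E|)\,\xi^{-1/k}\sqrt{T\ln m}+T\big)\Big)$$
*floating-point operations on $O(k\log(n+1)+\log((|G|+|E|)T/\xi))$-bit numbers.*

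We have $\ln m\le n+1$. With few hypotheses and polynomial precision, taking $k$ large and then $\theta$ small makes the time $O(|G|^\varepsilon(|G|\sqrt T+T))$, for any desired $\varepsilon>0$.

The coefficient vector of AdaBoost\* travels a total distance of only $O(\sqrt{T\ln m})$. We show this first, by a variant of the potential argument of [3]. We then show that low-order moments, computed once, give accurate scores throughout a small ball.

**Lemma 3.** *Under the conditions of Theorem 3, suppose that a $\xi$-run satisfies $g_t\le\sigma_t\gamma_{j_t}(\alpha^{t-1})$ and $0\le a_t\le\operatorname{artanh}g_t-c_t$ in every round. Then*
$$A:=\sum_{t\le T}a_t\le\frac{\ln m}{2\nu}+160\nu T .$$

*Proof.* Let $\rho\ge0$ be the minimum, over all distributions on the sample, of the largest absolute score. A distribution giving equal mass to the two labels shows that $\rho\le1/2$.

Let $\mathcal L(\alpha)$ be the average unnormalized weight. Averaging under a distribution attaining $\rho$, we find an instance with $y_i\sum_j\alpha_jh_j(x_i)\le\rho\|\alpha\|_1$. Hence
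$$\ln\mathcal L(\alpha^T)\ge-\ln m-\rho A . \tag{4}$$

Every $g_t$ is at least $\rho-\xi$, so $c_t\ge\bar c:=\operatorname{artanh}(\rho-2\nu)$. Convexity gives $e^{-ay}\le\cosh a-y\sinh a$ for $|y|\le1$. Therefore
$$\ln\frac{\mathcal L(\alpha^t)}{\mathcal L(\alpha^{t-1})}\le\ln(\cosh a_t-g_t\sinh a_t)=-\int_0^{a_t}\tanh(\operatorname{artanh}g_t-x)\,dx\le-\int_0^{a_t}\tanh(\bar c+x)\,dx .$$
The last step uses $\operatorname{artanh}g_t\ge\bar c+a_t$ and the substitution $x\mapsto a_t-x$.

Since $|\bar c|\le0.55$, we have $\tanh(\bar c+x)\ge\rho-2\nu+\min\{x,1\}/10$ for $x\ge0$. Summing over $t$ and using (4) gives
$$\sum_t\min\{a_t^2,a_t\}\le20\ln m+40\nu A .$$
Because $80\nu\le1$, every $a\ge0$ satisfies $a\le80\nu+\min\{a^2,a\}/(80\nu)$. Thus $A\le80\nu T+\ln m/(4\nu)+A/2$, which proves the claim. $\square$

*Proof of Theorem 3.* Put $r=\frac12(\xi/100)^{1/k}$. We divide the run into phases. A phase starts at a point $\bar\alpha$ and lasts while $\|\alpha-\bar\alpha\|_1\le r$.

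At the start of a phase, compute the moments
$$\mu_J^y=\sum_{i:\ y_i=y,\ J\subseteq H(x_i)}d_{\bar\alpha}(i)\qquad(|J|\le k,\ y=\pm1).$$
To do so, give each edge $e$ on the side of label $y$ the weight $\exp(-y\sum_{h_j\in\Phi(e)}\bar\alpha_j)$. No hypothesis occurs twice on a path, so a path contains $J$ exactly when it meets $|J|$ labels from $J$. Dynamic programming with a counter therefore computes each moment in $O(k(|G|+|E|))$ operations. There are at most $2(n+1)^k$ moments.

Within the phase, put $u_j^y=e^{-y(\alpha_j-\bar\alpha_j)}-1$ and $u_J^y=\prod_{j\in J}u_j^y$. Then $\sum_j|u_j^y|\le2r\le1$. The weight of instance $i$ has changed by the factor
$$\prod_{j\in H(x_i)}(1+u_j^{y_i})=\sum_{J\subseteq H(x_i)}u_J^{y_i}.$$
Dropping the terms with $|J|\ge k$ changes this factor by at most $\sum_{l\ge k}(2r)^l/l!\le\xi/50$. The factor itself is at least $e^{-r}\ge0.6$. Hence
$$\tilde\gamma_j=\frac{\sum_yy\sum_{|J|<k}\mu^y_{J\cup\{j\}}u^y_J}{\sum_y\sum_{|J|<k}\mu^y_Ju^y_J}$$
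is within $\xi/10$ of $\gamma_j(\alpha)$. All these estimates together take $O(k(n+1)^k)$ operations.

The stated word length keeps the error below $\xi/4$ after rounding. Indeed, the moments are obtained by adding, multiplying and dividing positive numbers. Each expansion has $O((n+1)^k)$ terms of bounded total absolute value, and the denominator is at least $1/2$.

Choose $j_t$ to maximize $|\tilde\gamma_j|$, let $\sigma_t$ be the sign of $\tilde\gamma_{j_t}$, and put $g_t=|\tilde\gamma_{j_t}|-\xi/4$. The number $\operatorname{artanh}g_t-c_t$ is at least $\nu$. Let $a_t$ be a nonnegative dyadic lower approximation to it, with error at most $\xi$, so that $\alpha$ is stored exactly. This gives a $\xi$-run satisfying the conditions of Lemma 3.

Each completed phase uses more than $r$ of the total distance $A$. For $T=T_\nu$, Lemma 3 gives $A=O(\sqrt{T\ln m})$. So there are $O(\xi^{-1/k}\sqrt{T\ln m})$ phases. Adding the costs of the phases and the rounds proves the theorem. $\square$

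## 6. Conclusions

Under Assumption BP, one traversal of the NZDD per round is optimal up to subpolynomial factors for exact simulation of AdaBoost and AdaBoost\*. With few hypotheses and inverse polynomial errors, AdaBoost\* admits a saving of a factor $\sqrt T$ and no more, while AdaBoost admits no polynomial saving. Under Assumption OV, a small number of edges does not help either algorithm.

These bounds concern the classifiers produced by the two boosting algorithms. They do not restrict other methods of maximizing the margin over an NZDD. We also leave open the exact complexity when $n$ and $|E|$ are both large but polynomially smaller than $|G|$. In that range, Proposition 1 gives evidence against a cost of $O(|E|+n)$ per round, but fast matrix multiplication may permit a smaller improvement.

## References

[1] T. Fujita, K. Hatano, E. Takimoto, Boosting over non-deterministic ZDDs, Theoretical Computer Science 806 (2020) 81–89.

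[2] Y. Freund, R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, Journal of Computer and System Sciences 55 (1997) 119–139.

[3] G. Rätsch, M. K. Warmuth, Efficient margin maximizing with boosting, Journal of Machine Learning Research 6 (2005) 2131–2152.

[4] Y. Kurokawa, R. Mitsuboshi, H. Hamasaki, K. Hatano, E. Takimoto, H. Rahmanian, Extended formulations via decision diagrams, arXiv:2211.06065.

[5] A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams, Simulating branching programs with edit distance and friends: or: a polylog shaved is a lower bound made, in: STOC 2016.

[6] J. Gao, R. Impagliazzo, A. Kolokolova, R. Williams, Completeness for first-order properties on sparse structures with algorithmic applications, in: SODA 2017.

[7] OpenAI, The exponential time hypothesis is false, preprint, github.com/openai/math, October 2026.

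[8] Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations, arXiv:2612.27091.

[9] A. Abboud, A. Backurs, K. Bringmann, M. Künnemann, Impossibility results for grammar-compressed linear algebra, arXiv:2010.14181.

[10] A. Backurs, P. Indyk, L. Schmidt, On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks, arXiv:1704.02958.

[11] A. Karbasi, K. G. Larsen, The impossibility of parallelizing boosting, arXiv:2301.09627.

[12] X. Lyu, H. Wu, J. Yang, The cost of parallelizing boosting, arXiv:2402.15145.

[13] J. Fearnley, R. Savani, The complexity of the simplex method, in: STOC 2015.

[14] V. Chatziafratis, T. Roughgarden, J. R. Wang, On the computational power of online gradient descent, in: COLT 2019.

[15] C. Rudin, I. Daubechies, R. E. Schapire, The dynamics of AdaBoost: cyclic behavior and convergence of margins, Journal of Machine Learning Research 5 (2004) 1557–1595.

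[16] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theoretical Computer Science 348 (2005) 357–365.
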